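# Optimal Task Similarities for Multi-Task Averaging Are NP-Hard to Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task averaging (MTA) estimates $T$ means by tying their sample averages together with non-negative task similarities. For two tasks, the similarity with the least squared-error risk has a simple formula. We show that no efficiently computable formula exists for general $T$ unless P = NP, even when the true means and variances are given and the sample sizes are equal. For scalar tasks with nearly equal variances, the optimal risk is NP-hard to compute to exponential precision. For vector tasks with identical variances and bounded means in dimension $O(\log T)$, it is NP-hard to approximate within some constant factor greater than one. In the other direction, for equal sample sizes, one convex quadratic program yields similarities that achieve over $64.85\%$ of the risk reduction of the best symmetric convex combination of the sample averages. The sharp constant in this comparison is $0.6486\ldots$, and on hypercubes no choice of similarities does asymptotically better.

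**Keywords:** multi-task learning, multi-task averaging, task similarity, graph Laplacian, hardness of approximation

## 1. Introduction

A multi-task estimator must be told how strongly to tie each pair of tasks together. Feldman et al. (2011) studied this question for the estimation of several means. They proved that their estimator, multi-task averaging (MTA), returns convex combinations of the sample averages whenever the similarities are non-negative. For two tasks with a common sample size, common variance $\sigma^2$ and mean difference $\Delta$, they found the optimal similarity to be $\sigma^2/\Delta^2$. They suggested estimating the unknowns in such formulas from data.

Extending this plan to $T$ tasks takes two steps:

(a) find the optimal similarity matrix as a function of the true means and variances;

(b) estimate that function from samples.

We show that step (a) is already intractable, and we measure how much can be achieved efficiently. All sample sizes are equal throughout. Our results are the following.

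- For scalar tasks, computing the optimal risk to exponential precision is NP-hard, even if the variances are arbitrarily close to one another (Theorem 1).
- For vector tasks with identical variances, there is no polynomial-time approximation scheme unless P = NP. Bounded means in dimension $O(\log T)$ suffice (Theorem 2).
- MTA can always achieve a fraction $0.6486\ldots$ of the risk reduction of any symmetric convex combination of the sample averages, and this constant is sharp. A fraction $0.6485$ is achievable in polynomial time from the true means and variances (Theorem 3).

The hardness comes from the sign constraint that guarantees convexity of the estimates. If negative similarities are allowed, the optimal risk is found by solving a linear system.

Section 2 defines the problem, and Section 3 reviews related work. Section 4 treats two cases that have closed forms. Section 5 states the three theorems, and Section 6 lists open questions. The longer proofs are in the appendices.

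## 2. The Optimal Similarity Problem

There are $T\ge2$ independent tasks. Task $t$ has $N$ IID samples $Y_{ti}\in\mathbb R^d$ with mean $\mu_t$. Its sample average $\bar Y_t$ has variance $v_t=\mathrm E\|\bar Y_t-\mu_t\|^2>0$. Given a symmetric matrix $A$ with non-negative entries, the MTA estimates minimize

$$\sum_{t=1}^T\sum_{i=1}^N\|Y_{ti}-\hat y_t\|^2+\gamma\sum_{r=1}^T\sum_{s=1}^TA_{rs}\|\hat y_r-\hat y_s\|^2 .$$

The factor $\gamma$ only rescales $A$, so we set $\gamma=N/2$. Stack the sample averages as the rows of $\bar Y$. The solution is $W\bar Y$, where

$$W=(I+L)^{-1},\qquad L=\operatorname{diag}(A\mathbf 1)-A .$$

We call such a $W$ an *MTA matrix*. It is symmetric, its rows sum to one, and $0\prec W\preceq I$. Its entries are non-negative, because $I+L$ is strictly diagonally dominant with non-positive off-diagonal entries.

For any symmetric $W$, the *risk* of $W\bar Y$ and its *gain* over the sample averages are

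$$R(W)=\operatorname{tr}(\Sigma W^2)+\|W\mu-\mu\|^2,\qquad \Gamma(W)=\operatorname{tr}\Sigma-R(W). \tag{1}$$

Matrix norms are Frobenius norms unless marked otherwise. Key notation is collected in Table 1.

**Table 1: Key Notation**

| Symbol | Meaning |
|---|---|
| $\mu$ | $T\times d$ matrix with rows $\mu_t$ |
| $\Sigma$ | diagonal matrix with entries $v_t$ |
| $L$ | graph Laplacian of the similarity matrix $A$ |
| $R^*$ | infimum of $R(W)$ over MTA matrices |
| $\Gamma^*$ | optimal MTA gain, $\operatorname{tr}\Sigma-R^*$ |
| $\Gamma^{\rm conv}$ | largest gain of a symmetric stochastic matrix |

In computational statements, the inputs $\mu$ and $\Sigma$ are rational and written in binary. The matrix $A$ may depend on $\mu$ and $\Sigma$, but not on the samples being averaged.

## 3. Related Work in Multi-Task Averaging and Graph Learning

The closest work is that of Feldman et al. (2012, 2014). They remark that the risk-optimal matrix is not analytically tractable for $T>2$, and they optimize over constant similarity matrices instead. We know of no earlier hardness result for the full problem, and no earlier approximation guarantee for its gain.

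Marienwald et al. (2021) and Blanchard et al. (2024) estimate many means by choosing convex weights separately for each task. There the oracle problem is convex, and the difficulty is statistical. Solnon et al. (2012) select a task matrix for kernel ridge regression by estimating the risk. Chen and Liu (2017) study the bias and variance of Laplacian regularization on a fixed graph.

Several other problems optimize over edge weights. Daitch et al. (2009) fit a graph to vectors by minimizing $\|L\mu\|^2$ under degree constraints, and this term also appears in our quadratic program. Musco et al. (2018) show that $\mu^\top(I+L)^{-1}\mu$ is convex in $L$, while a closely related objective is not. Hoskins et al. (2018) pose a non-convex problem of fitting effective resistances and leave its complexity open. Kooij and Achterberg (2023) prove that adding a given number of links to minimize total effective resistance is NP-hard. Our problem has no such combinatorial constraint: the weights are continuous, every edge is allowed, and there is no budget.

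Our proofs borrow three classical ideas. We view edge weights as springs, as in Tutte (1963). We use the path-product inequality for inverse M-matrices (Johnson and Smith, 1999). We pass from continuous variables to independent sets in the manner of Motzkin and Straus (1965).

## 4. Closed-form Cases

### 4.1 Closed-form Solution for Signed Similarities

**Proposition:** Suppose the entries of $A$ may have either sign, subject to $I+L\succ0$. Then the infimum of the risk can be computed by solving a linear system.

**Proof:** Let $J=\mathbf 1\mathbf 1^\top/T$ and $\Pi=I-J$. Put $M=\Pi\mu\mu^\top\Pi$ and $S=\Pi\Sigma\Pi+M$. Every symmetric $W$ with $W\mathbf 1=\mathbf 1$ has the form $J+G$ with $G=\Pi G\Pi$, and

$$R(J+G)=\operatorname{tr}(\Sigma J)+\operatorname{tr}M+\operatorname{tr}(SG^2)-2\operatorname{tr}(MG).$$

Since $S$ is positive definite on $\mathbf 1^\perp$, the unique minimizer solves $SG+GS=2M$. It equals $2\int_0^\infty e^{-tS}Me^{-tS}\,dt$, so it is positive semidefinite. For every $\epsilon>0$, the matrix $J+G+\epsilon\Pi$ is then positive definite and equals $(I+L)^{-1}$ for some signed $A$. Let $\epsilon\to0$. ∎

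### 4.2 Closed-form Solution for Two Tasks Under External Forces

Both reductions arrange the tasks in groups that are far apart. Write each mean as the position of its group plus an offset $m_t$. Split $L=L_0+L_1$ into edges within groups and edges between groups, and let $W_0=(I+L_0)^{-1}$.

The expected estimates $x=W\mu$ satisfy $(I+L_0)x=\mu+F$, where $F=-L_1x$. Since $W_0$ fixes vectors that are constant on groups, the bias is

$$x-\mu=W_0(m+F)-m. \tag{2}$$

A very weak edge between distant groups hardly changes the variance, but it can exert a sizable *force* $F$. Because $A\ge0$, edges can pull but cannot push.

Consider a group of two scalar tasks with $v_t=1$ and offsets $-\Delta/2$ and $\Delta/2$, where $\Delta>0$. Let $w\in(0,1]$ be the eigenvalue of $W_0$ on $(1,-1)$, and let $y=F_2-F_1$. The group's variance plus squared bias is

$$1+\tfrac12(F_1+F_2)^2+w^2+\tfrac12\big(\Delta-w(\Delta+y)\big)^2. \tag{3}$$

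**Optimal Similarity:** For $y\ge0$, the last two terms of (3) have minimum

$$\frac{\Delta^2}{2+(\Delta+y)^2},\qquad\text{attained at}\quad w=\frac{\Delta(\Delta+y)}{2+(\Delta+y)^2}\in(0,1). \tag{4}$$

At $y=0$ this gives $A_{12}=1/\Delta^2$, which is the formula of Feldman et al. (2011) in our normalization.

**Increasing Returns:** The minimum in (4) is concave in $y$ while $(\Delta+y)^2<2/3$. It can therefore be better to stretch one pair hard than two pairs gently. Effects of this kind turn the choice of $A$ into a discrete choice.

## 5. Analysis of the Optimal Similarity Problem

### 5.1 Hardness for the Scalar Case

**Theorem 1:** Fix $\epsilon_0\in(0,1/2)$. Given scalar means, variances $v_t\in[1-\epsilon_0,1+\epsilon_0]$ and a rational number $\rho$, it is NP-hard to decide whether $R^*<\rho$. Moreover, unless P = NP, no algorithm finds a similarity matrix with risk at most $R^*+2^{-k}$ for all such inputs in time polynomial in $k$ and the input length.

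**Proof:** See Appendix A.

The proof places groups of three tasks along a line, under tension. Two tasks in each group are nearly identical, but the optimal graph attaches only one of them to the next group. We tune the means and variances so that the two choices cost the same and change the tension by opposite amounts. The groups at the two ends hold the tension nearly fixed, so the risk is smallest when these changes cancel. This encodes PARTITION. The reduction uses exponentially large and small numbers, so it establishes weak NP-hardness.

### 5.2 Hardness of Approximation for the Vector Case

**Theorem 2:** There are constants $\epsilon>0$ and $C$ with the following property. Consider inputs with $\Sigma=I$, $d\le C\log T$ and $\|\mu_t\|\le C$ for all $t$. Given such an input and a rational $\rho$, it is NP-hard to distinguish $R^*\le\rho$ from $R^*\ge\rho+\epsilon T$.

**Proof:** See Appendix B.

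The risk of a given rational $A$ can be evaluated exactly in polynomial time, and both $R^*$ and $\Gamma^*$ are at most $T$. So unless P = NP, no polynomial-time algorithm always finds a similarity matrix with risk at most $(1+\epsilon/2)R^*$. The same holds for gain at least $(1-\epsilon/2)\Gamma^*$. The constant $\epsilon$ from our proof is very small.

The order of the dimension in Theorem 2 cannot be lowered. Choose a maximal $r$-separated subset of the means, and pool all tasks that are closest to the same chosen mean. Pooling is a limit of MTA matrices, so

$$R^*\le r^2T+(1+2C/r)^d .$$

Hence $R^*=o(T)$ for bounded means whenever $d=o(\log T)$.

### 5.3 A Sharp Comparison with Convex Combinations

Every MTA matrix is symmetric and stochastic, so $\Gamma^*\le\Gamma^{\rm conv}$. The next theorem gives the best possible converse. Define

$$c_*=\frac12\min_{x\ge0}\Big(x+\frac1{1+x}+\frac1{(1+x)^2}\Big)=0.805359\ldots,\qquad c_*^2=0.6486\ldots$$

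The minimizer $x_*=0.52137\ldots$ is the real root of $(1+x)^3=x+3$.

**Theorem 3:** Let the sample sizes be equal, and let $d$, $\mu$ and the diagonal matrix $\Sigma$ be arbitrary.

*(i)* For every symmetric stochastic matrix $P$, MTA with similarity matrix $A=c_*P$ has gain at least $c_*^2\,\Gamma(P)$. In particular, $\Gamma^*\ge c_*^2\,\Gamma^{\rm conv}$.

*(ii)* Given $\mu$ and $\Sigma$, a similarity matrix with gain at least $0.6485\,\Gamma^{\rm conv}\ge0.6485\,\Gamma^*$ can be computed in polynomial time.

*(iii)* There are inputs with $\Sigma=I$ and $T=2^d$ for which $\Gamma^*/\Gamma^{\rm conv}\to c_*^2$ as $d\to\infty$.

**Proof:** By the definition of $c_*$, for all $x\ge0$,

$$1-\frac1{(1+x)^2}=x\Big(\frac1{1+x}+\frac1{(1+x)^2}\Big)\ge2c_*x-x^2, \tag{5}$$

with equality at $x_*$. Let $B$ be any graph Laplacian, and let $W=(I+cB)^{-1}$ with $c>0$. Then (5) gives $I-W^2\succeq2c_*cB-c^2B^2$. Also $\|W\mu-\mu\|=c\|WB\mu\|\le c\|B\mu\|$. Therefore

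$$\Gamma(W)\ge2c_*c\operatorname{tr}(\Sigma B)-c^2q(B),\qquad\text{where}\quad q(B)=\operatorname{tr}(\Sigma B^2)+\|B\mu\|^2. \tag{6}$$

On the other hand, (1) gives $\Gamma(I-B)=2\operatorname{tr}(\Sigma B)-q(B)$. Taking $B=I-P$ and $c=c_*$ in (6) proves *(i)*.

For *(ii)*, maximize $\Gamma(I-B)$ over all graph Laplacians $B$. This is a convex quadratic program in the edge weights. Such programs with rational data can be solved exactly in polynomial time (Kozlov et al., 1980). The optimal value $\Gamma_0$ is at least $\Gamma^{\rm conv}$. The optimal $B$ cannot be improved by rescaling, so $\operatorname{tr}(\Sigma B)=q(B)=\Gamma_0$. With $c=4/5$, inequality (6) gives

$$\Gamma(W)\ge\big(\tfrac85c_*-\tfrac{16}{25}\big)\Gamma_0\ge0.6485\,\Gamma_0.$$

Part *(iii)* is proved in Appendix C. ∎

## 6. Conclusions and Open Questions

Unless P = NP, the two-task formula for the optimal non-negative similarity has no efficient extension to $T$ tasks. For vector tasks with equal sample sizes, the optimal gain can be approximated within a constant factor, but not within every constant factor. Our lower bounds concern the search for one fixed similarity matrix. They do not apply to rules that recompute the weights from the samples being averaged.

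Three questions remain. Our scalar reduction needs slightly unequal variances, and we do not know whether the scalar problem stays hard when the variances are identical. The constant $c_*^2$ is sharp relative to symmetric convex combinations, but a better algorithm might approximate $\Gamma^*$ more closely. Lastly, Theorem 3 uses the symmetry of $W$, and we do not know whether the gain has a constant-factor approximation for unequal sample sizes.

## Appendix A: Proof of Theorem 1

### A.1 Distant Groups on a Line

Let there be non-empty groups $u=0,\ldots,n+1$, and give task $i$ in group $u$ the mean $Du+m_i$. Call a force vector $F$ *admissible* if its restriction to each group $u$ has the form

$$\tau_up_u-\tau_{u-1}q_u .$$

Here $p_u$ and $q_u$ are probability vectors on the group, the *tensions* $\tau_0,\ldots,\tau_n$ are non-negative, and $\tau_{-1}=\tau_{n+1}=0$. Define

$$R_\infty=\inf\big\{\operatorname{tr}(\Sigma W_0^2)+\|W_0(m+F)-m\|^2\big\},$$

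where $F$ is admissible and $W_0$ is an MTA matrix with no edges between groups.

**Lemma 1:** If all $v_t\le2$ and $D\ge4(\max_i|m_i|+\sqrt{2T})$, then $|R^*-R_\infty|\le24T^2/D$.

**Proof:** Both infima may be restricted to values at most $2T$, so the bias $b$ satisfies $\|b\|^2\le2T$. Then $x=\mu+b$ satisfies $x_j-x_i\ge D/2$ whenever $j$ lies in a later group than $i$.

Given $A$, define $W_0$ and $F$ as in Section 4.2. Let $\tau_u$ be the sum of $A_{ij}(x_j-x_i)$ over $i$ in groups up to $u$ and $j$ in later groups. The total rightward pull on group $u$ is $\tau_u-\beta$, and the total leftward pull is $\tau_{u-1}-\beta$. Here $\beta\ge0$ is the contribution of the edges that jump over the group. Adding $\beta$ to both pulls at one task leaves $F$ unchanged, so $F$ is admissible.

Conversely, given $W_0$ and an admissible $F$, define $x$ by (2). For $i$ in group $u$ and $j$ in group $u+1$, set

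$$A_{ij}=\frac{\tau_u\,p_{u,i}\,q_{u+1,j}}{x_j-x_i}.$$

Then $-L_1x=F$, so $x=(I+L_0+L_1)^{-1}\mu$.

In both directions the two biases are equal, and it remains to compare variances. Since $W_0$ preserves sums within groups, $\tau_u$ is the sum of $b_i$ over the groups up to $u$. So $\tau_u\le\sqrt2\,T$. The total weight between groups is at most $(2/D)\sum_u\tau_u$, which gives $\operatorname{tr}L_1\le6T^2/D$. Finally, $W_0-W=WL_1W_0$ has trace norm at most $\operatorname{tr}L_1$. Hence $|\operatorname{tr}\Sigma(W^2-W_0^2)|\le4\operatorname{tr}L_1$. ∎

### A.2 The Two End Groups

Let $\eta>0$ be small. Groups $0$ and $n+1$ are pairs as in Section 4.2, with $\Delta=2\eta^{-3}-5\eta^3$. Each is subject to a single tension $\tau$, so $|F_1+F_2|=\tau$ and $y$ ranges over $[-\tau,\tau]$.

The last term of (3) is at least $\frac12(\Delta-w(\Delta+\tau))_+^2$. By (4), the least cost of an end group is therefore $1+U(\tau)$, where

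$$U(\tau)=\frac{\tau^2}2+\frac{\Delta^2}{2+(\Delta+\tau)^2}.$$

Differentiating twice gives $1\le U''\le1+6/\Delta^2$ on $[0,\infty)$.

At $\tau=\eta^3$ we have $\Delta=\frac2\tau(1-\frac52\tau^2)$ and $\Delta+\tau=\frac2\tau(1-2\tau^2)$. Hence

$$U'(\eta^3)=\tau-\frac{2\Delta^2(\Delta+\tau)}{(2+(\Delta+\tau)^2)^2}=\tau-\tau\big(1-5\tau^2-2\tau^2+7\tau^2+O(\tau^4)\big)=O(\eta^{15}).$$

### A.3 A Group with Two Optimal States

Each middle group has three tasks. Their offsets are $\eta^5\nu$ and their variance matrix is $\Sigma_\alpha$, where

$$\nu=(1+\theta,\,1-\theta,\,-2),\qquad\Sigma_\alpha=\operatorname{diag}(1+\alpha,\,1-\alpha,\,1),\qquad|\theta|,|\alpha|\le\tfrac12 .$$

Write the left and right tensions as $\eta^3z$ and $\eta^3z'$. Let $J=\mathbf 1\mathbf 1^\top/3$, let $e_i$ be the standard basis vectors, and let $c_i=e_i-\mathbf 1/3$.

By the star–triangle transformation, a triangle with positive weights has pseudoinverse Laplacian

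$$L_0^+=\sum_i\frac{A_{jk}}{A_{12}A_{13}+A_{12}A_{23}+A_{13}A_{23}}\,c_ic_i^\top,\qquad\{i,j,k\}=\{1,2,3\},$$

and every triple of positive coefficients occurs. Also $W_0=J+L_0^+(I+L_0^+)^{-1}$. By continuity, the infimum over $W_0$ may be taken over

$$W_0=J+\eta^8H,\qquad H=K(I+\eta^8K)^{-1},\qquad K=\sum_ir_ic_ic_i^\top,\qquad r\in[0,\infty)^3 .$$

Put $f=\eta^2\nu+z'p-zq$, so that $m+F=\eta^3f$. The cost of the group is exactly

$$1+\eta^{10}\|\nu\|^2+\tfrac13\eta^6(z'-z)^2+\eta^{16}\Psi,\qquad\Psi=\operatorname{tr}(\Sigma_\alpha H^2)-2\nu^\top Hf+\eta^6\|Hf\|^2. \tag{7}$$

Let $\psi(z,z',\theta,\alpha,\eta)$ be the infimum of $\Psi$ over $r$, $p$ and $q$. Taking $r=0$ gives $\psi\le0$. Since $\Psi\ge\frac12\|H\|^2-2\|\nu\|\|f\|\|H\|$, there is an absolute constant $C$ such that, for $\eta\le1$,

$$-C(1+z^2+z'^2)\le\psi\le0. \tag{8}$$

Call $(z,z',\theta,\alpha,\eta)=(1,1,0,0,0)$ the *base point*.

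**Lemma 2:** On a neighborhood of the base point,

$$\psi=\min_{s=\pm1}\phi(z,z',s\theta,s\alpha,\eta),$$

where $\phi$ is real-analytic and has rational Taylor coefficients at the base point. Up to errors $O(|z-1|+|z'-1|+\theta^2+\alpha^2+\eta^2)$,

$$\phi\approx-\tfrac{48}5-\tfrac{12}5\theta+\tfrac{36}{25}\alpha,\qquad\partial_z\phi\approx-12-\tfrac45\theta+\tfrac45\alpha,\qquad\partial_{z'}\phi\approx-\tfrac{36}5-4\theta+\tfrac{52}{25}\alpha. \tag{9}$$

**Proof:** At the base point,

$$\Psi=\tfrac13\|r\|^2+\tfrac19(r_1+r_2+r_3)^2-2\sum_ir_i\nu_i(p_i-q_i).$$

The maximum of the last sum over $p$ and $q$ is $\max(r_1,r_2)+2r_3$. Replacing $\max(r_1,r_2)$ by $r_1$ leaves a strictly convex problem in $r\ge0$, with solution $(6/5,\,0,\,21/5)$. So $\Psi$ has exactly two minimizers. One is

$$r=(6/5,\,0,\,21/5),\qquad p=e_1,\qquad q=e_3,$$

and the other is obtained by exchanging tasks 1 and 2.

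At the first minimizer, $\partial_{r_2}\Psi=6/5>0$. Moving mass to $p_1$ from $p_2$ or $p_3$ has strictly negative derivative, and so does moving mass to $q_3$ from $q_1$ or $q_2$. The Hessian in $(r_1,r_3)$ is positive definite.

Near the base point, $\Psi\le0$ forces $H$ to be bounded. Then $K=H(I-\eta^8H)^{-1}$ and $r$ are bounded as well. By compactness, minimizers exist and lie near the two just found. Near the first one, the strict inequalities above force $r_2=0$, $p=e_1$ and $q=e_3$. Then $(r_1,r_3)$ must be the unique nearby critical point, which is analytic in the parameters by the implicit function theorem. This critical point is feasible, and we let $\phi$ be its value. Exchanging tasks 1 and 2 negates $\theta$ and $\alpha$, which gives the formula for $\psi$.

The function $\Psi$ is a rational function with rational coefficients, and the critical point at the base point is rational. Implicit differentiation therefore gives rational Taylor coefficients.

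The parameter $\eta$ enters only through $\eta^2$. At $\eta=0$, with $r_2=0$, $p=e_1$ and $q=e_3$,

$$\Psi=\tfrac19\big[(4+2\alpha)r_1^2+2(1+\alpha)r_1r_3+4r_3^2\big]-2r_1X-2r_3Y,$$

where $X=(1+\theta)(z+2z')/3$ and $Y=2(2z+z')/3$. Thus

$$\phi\big|_{\eta=0}=-9\,\frac{4X^2-2(1+\alpha)XY+(4+2\alpha)Y^2}{15+6\alpha-\alpha^2}.$$

Expanding this expression and its derivatives gives (9). ∎

### A.4 The Reduction

PARTITION asks whether given positive integers $a_1,\ldots,a_n$ admit signs $s_u=\pm1$ with $\sum_us_ua_u=0$. It is NP-complete (Karp, 1972).

Let $Z=n+\sum_ua_u$. We write $\tilde O(x)$ for a quantity bounded by $CZ^Cx$, where $C$ is an absolute constant. Take

$$\eta=Z^{-\ell},\qquad D=\eta^{-29},$$

where $\ell$ is a sufficiently large integer depending only on $\epsilon_0$. Use the two end groups and $n$ middle groups, so that $T=3n+4$.

**Choice of Parameters:** From here on, $e_0,\ldots,e_n$ is the standard basis of $\mathbb R^{n+1}$. Define the symmetric matrix $Q$ by

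$$\xi^\top Q\xi=\tfrac12\xi_0^2+\tfrac12\xi_n^2+\tfrac13\sum_{u=1}^n(\xi_u-\xi_{u-1})^2 .$$

It is positive definite, and $\|Q^{-1}\|=\tilde O(1)$. Put

$$\bar g=-\sum_{u=1}^n\big(12e_{u-1}+\tfrac{36}5e_u\big),\qquad\bar z=\mathbf 1-\tfrac12\eta^{10}Q^{-1}\bar g,\qquad\alpha_u=\tfrac{25}8\eta a_u .$$

We choose $\theta_u$ so that the two states of group $u$ nearly tie at $\bar z$. By (9) and the implicit function theorem, the equation

$$\phi(z,z',\theta,\alpha,\eta)=\phi(z,z',-\theta,-\alpha,\eta)$$

has a unique local solution $\theta=\Theta(z,z',\alpha,\eta)$. This solution is analytic, with rational Taylor coefficients. It vanishes when $\alpha=0$, and $\partial_\alpha\Theta=3/5$ at the base point.

Let $\theta_u$ be the degree-12 Taylor polynomial of $\Theta$, evaluated at $(\bar z_{u-1},\bar z_u,\alpha_u,\eta)$. Then $\theta_u=\frac35\alpha_u+\tilde O(\eta^2)$, and the two states tie up to $\tilde O(\eta^{13})$. The polynomial does not depend on the input. So all means and variances are rationals computable in polynomial time, and $|\alpha_u|\le\epsilon_0$.

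**Restriction to Tensions Near One:** Write $\tau_u=\eta^3z_u$. By Section A.2 and (7),

$$R_\infty=C_0+\eta^6\inf_{z\ge0}\mathcal E(z),\qquad C_0=n+2+\eta^{10}\sum_u\|\nu_u\|^2,$$

where

$$\mathcal E(z)=\mathcal E_0(z)+\eta^{10}\sum_u\psi(z_{u-1},z_u,\theta_u,\alpha_u,\eta),$$

$$\mathcal E_0(z)=\eta^{-6}\big(U(\eta^3z_0)+U(\eta^3z_n)\big)+\tfrac13\sum_u(z_u-z_{u-1})^2 .$$

Section A.2 also gives $\nabla\mathcal E_0(\mathbf 1)=O(\eta^{12})$ and $2Q\preceq\nabla^2\mathcal E_0\preceq2Q+O(\eta^6)I$.

Suppose $\mathcal E(z)\le\mathcal E(\mathbf 1)$, and let $\xi=z-\mathbf 1$. By (8), $\xi^\top Q\xi\le\tilde O(\eta^{10})(1+\|\xi\|^2)$, so $\|\xi\|=\tilde O(\eta^5)$. We may therefore restrict $z$ to a box around $\mathbf 1$ whose side is a small absolute constant. On this box Lemma 2 gives $\mathcal E=\min_{s\in\{\pm1\}^n}\mathcal E_s$, where

$$\mathcal E_s(z)=\mathcal E_0(z)+\eta^{10}\sum_u\phi(z_{u-1},z_u,s_u\theta_u,s_u\alpha_u,\eta).$$

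**Cost of a Sign Pattern:** Substituting $s_u\theta_u$ and $s_u\alpha_u$ in (9) gives

$$\partial_z\phi=-12+\eta s_ua_u+\tilde O(\eta^2),\qquad\partial_{z'}\phi=-\tfrac{36}5-\eta s_ua_u+\tilde O(\eta^2)$$

at $(\bar z_{u-1},\bar z_u)$. The constant terms contribute $\eta^{10}\bar g$ to $\nabla\mathcal E_s(\bar z)$, and this cancels $2Q(\bar z-\mathbf 1)$. Let $g_s=\sum_us_ua_u(e_{u-1}-e_u)$. Then

$$\mathcal E_s(\bar z)=\mathcal E_{\mathbf 1}(\bar z)+\tilde O(\eta^{23}),\qquad\nabla\mathcal E_s(\bar z)=\eta^{11}g_s+\tilde O(\eta^{12}),\qquad\nabla^2\mathcal E_s=2Q+\tilde O(\eta^6).$$

The Hessian estimate holds throughout the box. So $\mathcal E_s$ lies between two convex quadratics whose minimizers are within $\tilde O(\eta^{11})$ of $\bar z$. It follows that

$$\min\mathcal E_s=\mathcal E_{\mathbf 1}(\bar z)+\eta^{22}\min_\xi\big(\xi^\top Q\xi+g_s^\top\xi\big)+\tilde O(\eta^{23}).$$

To evaluate the last minimum, put $\zeta_u=\xi_u-\xi_{u-1}$. Given $\zeta$, the least value of $\frac12(\xi_0^2+\xi_n^2)$ is $\frac14(\sum_u\zeta_u)^2$. Also $(\frac13I+\frac14\mathbf 1\mathbf 1^\top)^{-1}=3I-\frac9{3n+4}\mathbf 1\mathbf 1^\top$. Hence

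$$\min_\xi\big(\xi^\top Q\xi+g_s^\top\xi\big)=-\frac34\sum_ua_u^2+\frac9{4T}\Big(\sum_us_ua_u\Big)^2 .$$

**The Threshold:** Let $C_1$ be the number $C_0+\eta^6\mathcal E_{\mathbf 1}(\bar z)-\frac34\eta^{28}\sum_ua_u^2$, computed with $\phi$ replaced by its degree-12 Taylor polynomial. The replacement changes it by $\tilde O(\eta^{29})$, and $C_1$ is a rational computable in polynomial time. Lemma 1 now gives

$$R^*=C_1+\frac{9\eta^{28}}{4T}\min_s\Big(\sum_us_ua_u\Big)^2+\tilde O(\eta^{29}).$$

For large $\ell$, the error is at most $\eta^{28}/(4T)$. With $\rho=C_1+\eta^{28}/T$, we have $R^*<\rho$ exactly when the PARTITION instance has a solution.

Finally, the risk of any rational similarity matrix within $\eta^{28}/(4T)$ of optimal lies on the same side of $\rho$ as $R^*$. This risk can be evaluated exactly, and the required accuracy has polynomially many bits. This proves the second claim. ∎

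## Appendix B: Proof of Theorem 2

Let $\operatorname{ind}(\mathcal H)$ be the size of a largest independent set in a graph $\mathcal H$. We use the following gap result (Chlebík and Chlebíková, 2006). There is an $\epsilon_1>0$ such that, given a simple 3-regular graph $\mathcal H$ on $n$ vertices and a number $K$, it is NP-hard to distinguish $\operatorname{ind}(\mathcal H)\ge K$ from $\operatorname{ind}(\mathcal H)\le K-\epsilon_1n$.

### B.1 Construction

Let $E$ be the edge set of $\mathcal H$, and let $E_u=\{e_1(u),e_2(u),e_3(u)\}$ be the set of edges at vertex $u$. Let $p_e$, for $e\in E$, be the standard basis of $\mathbb R^E$. Put

$$p_u=\tfrac13\sum_{e\in E_u}p_e,\qquad\xi_u=p_{e_1(u)}-p_{e_2(u)} .$$

Fix integers $k\ge2$ and $D\ge12$, and let $\delta=6/(5k)$. All tasks have $v_t=1$, and they form two kinds of groups.

- Each edge $e$ has a group of $2k^2$ tasks with mean $Dp_e$.
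- Each vertex $u$ has a pair of tasks $u^\pm$ with means $Dp_u\pm\frac\delta2\xi_u$.

Thus $T=(2+3k^2)n$. Write $\mu_i=Dp(i)+m_i$, where $p(i)$ is the vector $p_e$ or $p_u$ of the group of task $i$. We will prove, with absolute implied constants, that

$$R^*=\frac52n+\delta^2\Big(n-\frac{\operatorname{ind}(\mathcal H)}{36}\Big)+O\Big(\delta^3n+\frac T{\sqrt D}\Big). \tag{10}$$

### B.2 Lower Bound

Let $W$ be an MTA matrix with $R(W)\le T$, and let $b=W\mu-\mu$. Let $\epsilon_i$ be the total weight that row $i$ of $W$ puts outside the group of $i$.

Means in different groups are at least $D/2$ apart, and every $\|\mu_i\|\le D$. Since

$$\tfrac12\sum_{i,j}W_{ij}\|\mu_i-\mu_j\|^2=-\langle\mu,b\rangle\le DT,$$

we get $\sum_i\epsilon_i\le8T/D$. Define

$$\tilde b_i=D\sum_jW_{ij}\big(p(j)-p(i)\big)+\sum_{j\text{ in the group of }i}W_{ij}(m_j-m_i).$$

Then $\|b_i-\tilde b_i\|\le2\epsilon_i$ and $\epsilon_i\le1$. It follows that $\|b\|^2\ge\|\tilde b\|^2-O(T/\sqrt D)$.

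For distinct groups $g$ and $h$, put

$$f_{gh}=D\sum_{i\in g,\,j\in h}W_{ij},\qquad\Phi_g=\sum_{h\ne g}f_{gh}(p_h-p_g),\qquad t_u=\min_{e\in E_u}f_{ue}.$$

Note that $f_{gh}=f_{hg}\ge0$ and $\Phi_g=\sum_{i\in g}\tilde b_i$. The *cost* of a group is the sum of $\sum_jW_{ij}^2+\|\tilde b_i\|^2$ over its tasks $i$.

**Edge Groups:** Let $e=uv$. The vectors $p_h-p_e$ have pairwise non-negative inner products. Moreover $\|p_u-p_e\|^2=2/3$ and $\langle p_u-p_e,p_v-p_e\rangle=4/9$. Hence

$$\|\Phi_e\|^2\ge\tfrac23(t_u^2+t_v^2)+\tfrac89t_ut_v .$$

By the Cauchy–Schwarz inequality, the variance of the group is at least $1-2\sum_{i\in e}\epsilon_i$, and $\sum_{i\in e}\|\tilde b_i\|^2\ge\|\Phi_e\|^2/(2k^2)$. Since $1/(2k^2)=\frac{25}{72}\delta^2$, the cost is at least

$$1+\tfrac{25}{72}\delta^2\big(\tfrac23(t_u^2+t_v^2)+\tfrac89t_ut_v\big)-2\sum_{i\in e}\epsilon_i. \tag{11}$$

**Vertex Groups:** Abbreviate $u^\pm$ to $\pm$. Put $\omega=W_{+-}$ and $w=1-2\omega$. Since $W_{\pm\pm}=1-\omega-\epsilon_\pm$, the variance of the pair is at least $1+w^2-2(\epsilon_++\epsilon_-)$.

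Delete row and column $+$ from $I+L$. The inverse of the remaining matrix is non-negative, by diagonal dominance. By the Schur complement formula, its $(-,j)$ entry is $W_{-j}-\omega W_{+j}/W_{++}$. As $W_{++}\le1-\omega$, we get $(1-\omega)W_{-j}\ge\omega W_{+j}$ for every $j$ outside the pair. The same holds with $+$ and $-$ exchanged. These two inequalities say that

$$|W_{+j}-W_{-j}|\le w\,(W_{+j}+W_{-j}).$$

Let $y_u=\frac12\sum_{h\ne u}f_{uh}|\langle p_h,\xi_u\rangle|$. Since $\langle p_u,\xi_u\rangle=0$ and $\|\xi_u\|^2=2$,

$$\tfrac12\langle\tilde b_+-\tilde b_-,\xi_u\rangle\le wy_u-(1-w)\delta .$$

Consequently,

$$w^2+\|\tilde b_+\|^2+\|\tilde b_-\|^2\ \ge\ \tfrac12\|\Phi_u\|^2+w^2+\big(\delta-w(\delta+y_u)\big)_+^2\ \ge\ \tfrac12\|\Phi_u\|^2+\frac{\delta^2}{1+(\delta+y_u)^2}.$$

Next we compare $y_u$ with $t_u$. Let $o_u$ be the sum of $f_{uh}$ over the groups $h\ne u$ that are not in $E_u$. The three coordinates of $p_h-p_u$ indexed by $E_u$ sum to zero if $h\in E_u$, and to at most $-2/3$ for these other groups. So $\frac23o_u\le\sqrt3\|\Phi_u\|$, and $o_u\le3\|\Phi_u\|$.

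For distinct $e,e'\in E_u$, taking the inner product of $\Phi_u$ with $p_e-p_{e'}$ gives

$$|f_{ue}-f_{ue'}|\le\sqrt2\|\Phi_u\|+o_u/3\le3\|\Phi_u\|.$$

Hence

$$y_u\le\tfrac12\big(f_{ue_1(u)}+f_{ue_2(u)}\big)+o_u/6\le t_u+4\|\Phi_u\|.$$

The function $1/(1+y^2)$ is decreasing and 1-Lipschitz on $[0,\infty)$. Also $\frac12\|\Phi_u\|^2-4\delta^2\|\Phi_u\|\ge-8\delta^4$. So the cost of the pair is at least

$$1+\frac{\delta^2}{1+t_u^2}-9\delta^3-2(\epsilon_++\epsilon_-). \tag{12}$$

**Total Cost:** Adding (11) and (12) over all groups gives

$$R(W)\ge\tfrac52n+\delta^2\big(n-\Omega(t)\big)-O\big(\delta^3n+T/\sqrt D\big),$$

where

$$\Omega(t)=\sum_u\Big(\frac{t_u^2}{1+t_u^2}-\frac{25}{36}t_u^2\Big)-\frac{25}{81}\sum_{uv\in E}t_ut_v .$$

Suppose $uv\in E$ and $0<t_u\le t_v$. Setting $t_u=0$ loses at most $\frac{11}{36}t_u^2$ in the first sum and gains at least $\frac{25}{81}t_u^2$ in the second. Since $\frac{11}{36}<\frac{25}{81}$, we may assume that $t$ is supported on an independent set. Each term of the first sum is at most $1/36$, with equality at $t_u^2=1/5$. Thus $\Omega(t)\le\operatorname{ind}(\mathcal H)/36$, which proves the lower bound in (10).

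### B.3 Upper Bound

Let $\mathcal I$ be a largest independent set, and let $t=1/\sqrt5$. We use the Laplacian $L_0+L_1/D$, defined as follows.

In $L_0$, each pair $u\in\mathcal I$ gets the weight for which $w=\delta t/(1+t^2)$. Every other group is a complete graph whose weights tend to infinity.

To form $L_1$, mark one task in each edge group. For $u\in\mathcal I$, join $u^+$ to the marked task of $e_1(u)$ and $u^-$ to that of $e_2(u)$, each with weight $t$. Join both to the marked task of $e_3(u)$ with weight $t/2$. Then $\|L_1\|_{\rm op}\le2$, so $\|W-W_0\|_{\rm op}\le2/D$, uniformly in $L_0$.

Let $F_i=-\sum_j(L_1)_{ij}\,p(j)$. The identity $W-W_0=-WL_1W_0/D$ gives $W\mu-\mu=W(m+F)-m$. Replacing $W$ by $W_0$ in this bias and in the variance changes the risk by $O(T/D)$. After the replacement, the limiting costs are as follows.

- A pair $u\in\mathcal I$ has $F_\pm=\pm\frac t2\xi_u$. It costs $1+w^2+(\delta-w(\delta+t))^2=1+\frac56\delta^2+O(\delta^3)$.
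- Any other pair costs $1+\delta^2$.
- An edge group with an endpoint in $\mathcal I$ costs $1+\frac23t^2/(2k^2)=1+\frac5{108}\delta^2$.
- Any other edge group costs $1$.

Each vertex of $\mathcal I$ therefore saves $(\frac16-\frac5{36})\delta^2=\delta^2/36$, up to $O(\delta^3)$. This completes the proof of (10).

### B.4 Reducing the Dimension

Fix $\beta>0$, and let $d=O(\beta^{-2}\log n)$ be a perfect square with $2|E|e^{-\beta^2d/2}<1$. By Hoeffding's inequality, we can greedily choose unit vectors $\tilde p_e\in\{\pm d^{-1/2}\}^d$ whose pairwise inner products are at most $\beta$ in absolute value. For fixed $\beta$, an exhaustive search over the $2^d$ candidates takes polynomial time.

Apply the linear map $p_e\mapsto\tilde p_e$ to all the means, and keep $v_t=1$. The new means are rational and have norm at most $D+1$. For any stochastic $W$, each original bias vector has $\ell_1$ norm at most $2(D+1)$. So its squared length changes by at most $4(D+1)^2\beta$, and $R^*$ changes by at most $4(D+1)^2\beta T$.

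Now choose the constant $k$ large, then $D$ large, and then $\beta$ small, so that all errors together are at most $\delta^2\epsilon_1n/144$. By (10), the two cases of the independent set problem give values of $R^*$ on either side of a known interval of length $\delta^2\epsilon_1n/72$. This length is a constant multiple of $T$. ∎

## Appendix C: Proof of Theorem 3(iii)

Let $\lambda=c_*/x_*$, which exceeds one, and let $\Delta^2=(\lambda-1)d$. Take the means to be the $T=2^d$ vertices of the hypercube $\{\pm\Delta/2\}^d$, with $\Sigma=I$.

**A Good Convex Combination:** Let $S$ be the transition matrix of the simple random walk on the hypercube. Then $(I-S)\mu=2\mu/d$, so $\|(I-S)\mu\|^2=(\lambda-1)T$. The symmetric stochastic matrix $P=I-(I-S)/\lambda$ has

$$\frac{R(P)}T=\Big(1-\frac1\lambda\Big)^2+\frac1{\lambda^2d}+\frac{\lambda-1}{\lambda^2}=1-\frac1\lambda+o(1).$$

Thus $\Gamma^{\rm conv}\ge(1/\lambda-o(1))T$.

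**Every MTA Matrix:** Let $W$ be an MTA matrix with $R(W)\le T$. Put $x=W\mu$, $b=x-\mu$ and $\theta=d^{-1/4}$. Call task $j$ *displaced* if $\|b_j\|>\theta\Delta$. There are at most $T/(\theta\Delta)^2$ displaced tasks.

A ball of radius $(1-\theta)\Delta$ contains at most $2/\theta$ means. Indeed, vertices of the same parity have squared distance at least $2\Delta^2$. If $k$ of them lie in the ball, the sum of their pairwise squared distances is at least $k(k-1)\Delta^2$ and at most $k^2(1-\theta)^2\Delta^2$. This forces $k\le1/\theta$.

Let $\mathcal U$ be the set of undisplaced tasks $i$ such that $\|\mu_i-x_j\|>(1-\theta)\Delta$ for every displaced $j$. Then

$$T-|\mathcal U|\le(1+2/\theta)\,T/(\theta\Delta)^2=o(T).$$

Moreover, $\|x_i-x_j\|\ge(1-2\theta)\Delta$ for all $i\in\mathcal U$ and all $j\ne i$.

Let $a$ be the average of $L_{ii}$ over $\mathcal U$. Since $Lx=-b$ and $\|x\|\le\|\mu\|=\frac\Delta2\sqrt{dT}$,

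$$\tfrac12(1-2\theta)^2\Delta^2|\mathcal U|\,a\ \le\ \tfrac12\sum_{i,j}A_{ij}\|x_i-x_j\|^2=-\langle x,b\rangle\ \le\ \tfrac\Delta2\sqrt{dT}\,\|b\|.$$

Hence $\|b\|^2\ge(1-o(1))(\lambda-1)a^2T$.

For the variance, the Cauchy–Schwarz inequality gives $W_{ii}\ge1/(1+L_{ii})$. Jensen's inequality then gives $\operatorname{tr}W^2\ge|\mathcal U|/(1+a)^2$. So, uniformly in $W$,

$$R(W)\ge(1-o(1))\,T\,\big(1-h(a)\big),\qquad h(a)=1-\frac1{(1+a)^2}-(\lambda-1)a^2 .$$

By (5), the concave function $h$ lies above the parabola $2c_*a-\lambda a^2$ and touches it at $a=x_*=c_*/\lambda$. That point is the vertex of the parabola. So $h'(x_*)=0$ and $\max h=c_*^2/\lambda$.

It follows that $\Gamma^*\le(c_*^2/\lambda+o(1))T$. Together with the bound on $\Gamma^{\rm conv}$ and part *(i)*, this gives $\Gamma^*/\Gamma^{\rm conv}\to c_*^2$. ∎
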